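# RIEMANNIAN GRADIENT SAMPLING WITH A SAMPLE SIZE INDEPENDENT OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Hosseini and Uschmajew for gradient sampling on an $n$-dimensional Riemannian manifold requires $m\ge n+1$ sampled gradients per iteration. We analyze the same iteration for every $m\ge1$ and every locally Lipschitz cost function. With probability one, each cluster point has a Clarke subgradient of norm at most $\Delta/\sqrt{(1-\beta)(m+1)}$, where $\Delta$ is the diameter of the subdifferential at that point and $\beta$ is the Armijo parameter. The order $m^{-1/2}$ is optimal among dimension-free bounds. For sums of Clarke regular functions with subdifferentials of bounded dimension, such as the $\ell_1$-norm of an arbitrary smooth map, the bound decays exponentially in $m$. A cluster point is exactly stationary if $m$ is at least the Carathéodory number of its essential gradients. For instance, two samples suffice for a regular function that is continuously differentiable off a closed submanifold of positive codimension. These statements concern cluster points in the manifold. They require neither completeness, a positive injectivity radius, an isometric vector transport, nor a locking condition.

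**Key words.** Riemannian optimization, gradient sampling, sample size, Clarke subdifferential, Carathéodory number

**AMS subject classifications.** 49J52, 65K05, 58C05, 52A20

## 1. Introduction

Let $M$ be a Riemannian manifold of dimension $n$, and let $f\colon M\to\mathbb R$ be locally Lipschitz. We ask how many gradients the gradient sampling (GS) algorithm has to draw per iteration when it is applied to
$$\min f(x),\quad x\in M .$$

The algorithm is due to Burke, Lewis, and Overton [6]. It evaluates the gradient at the iterate and at $m$ random points nearby, computes the shortest vector in the convex hull, and performs an Armijo search in the opposite direction. Kiwiel [17] showed that in $\mathbb R^n$ all cluster points are almost surely Clarke stationary, provided that $m\ge n+1$ and $f$ is continuously differentiable on an open set of full measure; see also the survey [5]. Hosseini and Uschmajew [15, Theorem 4.4] obtained this result on complete manifolds with positive injectivity radius, for isometric vector transports that satisfy a locking condition. They point out two drawbacks. The injectivity assumption excludes manifolds of fixed-rank matrices, which led them to a method for algebraic varieties [16]. Moreover, $n+1$ samples are expensive when $n$ is large.

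The count $n+1$ comes from Carathéodory's theorem, and it also appears in the more recent analyses [4, 7]. The known ways of avoiding it change the method by giving it a memory. Curtis and Que [11] draw few new gradients per iteration, but accumulate $n+1$ of them when the line search keeps failing. Curtis and Li [10] aggregate old gradients, and Grohs and Hosseini [14] build a working set in an inner loop. The methods in [12, 18, 20] update a direction recursively and come with complexity bounds. These works do not determine what the GS iteration itself achieves when $m$ is much smaller than $n$.

In this paper we answer that question. Write $\sigma(x)$ for the norm of the shortest Clarke subgradient at $x$, and $\Delta(x)$ for the diameter of $\partial f(x)$. Theorem 4.4 shows that for any fixed $m\ge1$, with probability one, every cluster point $\bar x$ has the following properties.

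- It is stationary if $m\ge\operatorname{car}(\bar x)$, the number of essential gradients needed to represent each subgradient (see section 2). Since $\operatorname{car}(\bar x)\le n+1$, this contains [15, Theorem 4.4]. The number can equal two even when $\partial f(\bar x)$ has dimension $n$.
- It satisfies $\sigma(\bar x)\le\Delta(\bar x)/\sqrt{(1-\beta)(m+1)}$.
- If $f$ is a finite sum of regular functions whose subdifferentials have dimension at most $d$, then
$$\sigma(\bar x)\le\frac{\Delta(\bar x)}{\sqrt{1-\beta}}\Big(\frac d{d+1}\Big)^{m/2}.$$

The last estimate allows any number of summands and needs no constraint qualification. With $d=1$ it covers the test problem of [15], the minimization of $\|Qx\|_1$ on the sphere. For $\beta\le1/2$, a sample size of $41$ then gives $\sigma(\bar x)\le10^{-6}\Delta(\bar x)$, for every $Q$ and in every dimension. We also prove lower bounds. The order $m^{-1/2}$ cannot be improved in general, and for $d=1$ no dimension-free bound decays faster than $2^{-m}$. We do not close the gap between $2^{-m}$ and $2^{-m/2}$.

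The proofs in [15, 17] approximate the shortest $\varepsilon$-subgradient to arbitrary accuracy. We keep their summability argument and their passage to the limit in a failed Armijo test. However, we only use iterations in which all samples fall close to the limit point, and we only ask that the sampled hull have a small optimality gap. The first change removes the geometric assumptions. The second leads to a sparse approximation problem for convex sets. For general sets it is solved by an exchange argument from the theory of core-sets [2, 9, 13]. The exponential estimate rests on a lemma about extreme points of Minkowski sums, for which we know no reference.

Like the theorem of [15], our results are asymptotic. They do not bound the number of iterations, and they say nothing about limits outside an incomplete manifold.

Section 2 fixes the setting and proves the facts we need about convex sets. Section 3 states the algorithm, and section 4 contains the convergence theorem. Section 5 gives functions with small Carathéodory number, as well as the lower bounds.

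## 2. Preliminaries

We write $\operatorname{cl}$, $\operatorname{conv}$, and $\operatorname{ext}$ for the closure, the convex hull, and the set of extreme points.

*Riemannian manifolds.* The manifold $M$ is smooth, connected, second countable, and without boundary, of dimension $n\ge1$. It need not be complete. The Riemannian distance is $\operatorname{dist}$, open balls are $B(x,\varepsilon)$, and the Riemannian volume is $\operatorname{vol}$. Convergence of tangent vectors means convergence in $TM$.

*Retractions.* A retraction is a $C^1$ map $R$ from an open neighborhood of the zero section of $TM$ to $M$, with $R_x(0_x)=x$ and $dR_x(0_x)=\mathrm{Id}$. In a chart around any $\bar x$, continuity of the derivative gives
$$R_x(\xi)=x+\xi+o(\|\xi\|)\quad\text{as }(x,\xi)\to(\bar x,0).\tag{2.1}$$
In particular, $\operatorname{dist}(R_x(\xi),x)\le2\|\xi\|$ for $(x,\xi)$ near $(\bar x,0)$.

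*Vector transports.* A vector transport is a Borel family of linear maps $\mathcal T_{x\leftarrow y}\colon T_yM\to T_xM$ such that
$$x_j\to x,\quad T_{y_j}M\ni\xi_j\to\xi\in T_xM\quad\Longrightarrow\quad\mathcal T_{x_j\leftarrow y_j}(\xi_j)\to\xi.\tag{2.2}$$
This only concerns pairs near the diagonal, so a transport that is undefined for distant pairs may be extended by zero. The transports of [15] satisfy (2.2), because they are continuous and equal the identity on the diagonal. So does the orthogonal projection onto $T_xM$ for any submanifold of a Euclidean space.

*Riemannian subdifferential.* Let $f$ be locally Lipschitz. The set $\Omega_f$ where it is differentiable has full measure. The Clarke subdifferential is the compact convex set
$$\partial f(x)=\operatorname{conv}\{\lim_j\operatorname{grad}f(y_j):\ \Omega_f\ni y_j\to x\}.$$
It does not change if the $y_j$ must avoid a given null set [8, Theorem 2.5.1]. We put
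$$\sigma(x):=\min\{\|v\|:v\in\partial f(x)\},\qquad\Delta(x):=\operatorname{diam}\partial f(x),$$
and call $x$ stationary if $\sigma(x)=0$. The support function of $\partial f(x)$ is the generalized directional derivative [8, Proposition 2.1.2]. Together with (2.1) and the Lipschitz property, this gives
$$\limsup_{j\to\infty}\frac{f(R_{x_j}(s_jg_j))-f(x_j)}{s_j}\le\max_{v\in\partial f(x)}\langle v,g\rangle\tag{2.3}$$
whenever $0<s_j\to0$ and $T_{x_j}M\ni g_j\to g\in T_xM$.

*Regular functions.* The function $f$ is regular at $x$ if, in a chart, its one-sided directional derivatives at $x$ exist and equal the generalized ones. A finite sum of regular functions is regular, and its subdifferential is the sum of the subdifferentials. If $h\colon\mathbb R^d\to\mathbb R$ is convex and $c\colon M\to\mathbb R^d$ is $C^1$, then $h\circ c$ is regular and $\partial(h\circ c)(x)=dc(x)^*\partial h(c(x))$. For these rules see [8, section 2.3].

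Let $d\ge1$. We say that $f$ has *block size $d$* at $x$ if, near $x$, it is a finite sum of locally Lipschitz functions that are regular at $x$ and whose subdifferentials at $x$ have dimension at most $d$. For example,
$$f=f_0+\sum_{j=1}^Jh_j\circ c_j,\qquad f_0,c_j\in C^1,\quad h_j\colon\mathbb R^d\to\mathbb R\text{ convex},$$
has block size $d$ everywhere. This includes $\ell_1$ and hinge losses of smooth maps ($d=1$) and the isotropic total variation of a discrete grayscale image ($d=2$).

*Essential gradients.* Let $E\subseteq TM$ be the support of the image of $\operatorname{vol}$ under $\operatorname{grad}f$. Thus $v\in E$ if and only if
$$\operatorname{vol}\{y\in\Omega_f:\operatorname{grad}f(y)\in W\}>0$$
for every open neighborhood $W$ of $v$ in $TM$. We call the elements of $E(x):=E\cap T_xM$ the essential gradients at $x$. The set $E$ is closed, and it contains $\operatorname{grad}f(y)$ whenever $f$ is $C^1$ near $y$.

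**Proposition 2.1.** *The set $E(x)$ is compact and $\operatorname{conv}E(x)=\partial f(x)$. In particular, $\operatorname{cl}\operatorname{ext}\partial f(x)\subseteq E(x)$.*

*Proof.* Each element of the closed set $E(x)$ is a limit of gradients, so $E(x)\subseteq\partial f(x)$. Since $TM$ is second countable, $\operatorname{grad}f(y)\in E$ for all $y$ outside a null set. Limits of these gradients as $y\to x$ lie in $E(x)$, and their convex hull is $\partial f(x)$. ∎

The *Carathéodory number* $\operatorname{car}(x)$ is the least $k$ such that every element of $\partial f(x)$ is a convex combination of $k$ elements of $E(x)$. It is at most $n+1$.

*Three lemmas.* The rest of this section concerns a nonempty compact set $S$ in a Euclidean space, its convex hull $K$, and $\Delta:=\operatorname{diam}K$. Let $w(v_0,\dots,v_m)$ denote the shortest element of $\operatorname{conv}\{v_0,\dots,v_m\}$. It is unique, and hence depends continuously on its arguments. For $w\in K$ put
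$$\operatorname{gap}(w):=\max_{v\in K}\langle w-v,w\rangle\ge0 .$$
The gap vanishes exactly when $w$ is the shortest element of $K$.

The first lemma is the exchange argument for core-sets [2, 9, 13], with one point prescribed.

**Lemma 2.2.** *For every $v_0\in K$ and $m\ge1$ there are $v_1,\dots,v_m\in S$ with*
$$\operatorname{gap}(w(v_0,\dots,v_m))\le\frac{\Delta^2}{m+1}.$$

*Proof.* Choose $v_1,\dots,v_m\in S$ such that $w:=w(v_0,\dots,v_m)$ is as short as possible. Let $v_{m+1}\in S$ attain the maximum in $\operatorname{gap}(w)$. Put $\tau=1/(m+1)$ and $w'=w(v_0,\dots,v_{m+1})$. Then
$$\|w'\|^2\le\|w+\tau(v_{m+1}-w)\|^2\le\|w\|^2-2\tau\operatorname{gap}(w)+\tau^2\Delta^2 .$$
In a convex combination representing $w'$, some $v_j$ with $j\ge1$ has weight $\lambda\le\tau$. Write $w'=\lambda v_j+(1-\lambda)u$, where $u$ is in the convex hull of the other points. The numbers $\langle v_j-w',w'\rangle$ and $\langle u-w',w'\rangle$ are nonnegative, and their mean with weights $\lambda$ and $1-\lambda>0$ is zero. Hence the second one vanishes. Since $u-w'=\lambda(u-v_j)$, the choice of $w$ gives
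$$\|w\|^2\le\|u\|^2\le\|w'\|^2+\tau^2\Delta^2 .$$
The two displays together yield $\operatorname{gap}(w)\le\tau\Delta^2$. ∎

The second lemma gives Minkowski sums a version of the uniform $\lambda$-property of Aron and Lohman [1]. One cannot treat the summands separately, because a sum of extreme points need not be extreme. We coordinate them through the mean parametrization of an exponential family (cf. [3]) and adapt the classical Minkowski–Radon estimate for centroids.

**Lemma 2.3.** *Let $K=K_1+\dots+K_J$, where the $K_j$ are compact convex sets of dimension at most $d$, and $d\ge1$. Then every $v\in K$ can be written as*
$$v=\frac1{d+1}\,e+\frac d{d+1}\,v',\qquad e\in\operatorname{cl}\operatorname{ext}K,\quad v'\in K.$$

*Proof.* The points of this form make up a compact set. We may therefore assume that $v$ is in the relative interior of $K$, and that $K$ is not a point.

Let $\mu_j$ be the uniform probability measure on $K_j$ within its affine hull. The convolution $\mu=\mu_1*\dots*\mu_J$ has support $K$. On the linear span $V$ of $K-v$, consider the smooth convex function
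$$Z(y)=\int\exp\langle y,z-v\rangle\,d\mu(z).$$
For $y\in V\setminus\{0\}$, the set $\{z:\langle y,z-v\rangle>0\}$ has positive $\mu$-measure. Thus $Z$ tends to infinity along every ray from the origin, and it has a minimizer $y\in V$. The equation $\nabla Z(y)=0$ says that $v$ is the barycenter of $\exp\langle y,z\rangle\,d\mu(z)$. Since the exponential factorizes,
$$v=b_1+\dots+b_J,$$
where $b_j$ is the barycenter of $\exp\langle y,z\rangle\,d\mu_j(z)$.

Let $e$ be an extreme point of $K$ that maximizes $\langle y,\cdot\rangle$, and write $e=e_1+\dots+e_J$ with $e_j\in K_j$. Then $e_j$ maximizes $\langle y,\cdot\rangle$ on $K_j$. We claim that
$$b_j\in e_j+\frac d{d+1}(K_j-e_j).\tag{2.4}$$
This is clear if $K_j$ is a point. Otherwise let $p=\dim K_j$, and use polar coordinates $z=e_j+r\eta$ in the affine hull of $K_j$. The ray with direction $\eta$ meets $K_j$ in an interval $0\le r\le\rho(\eta)$. If $\rho(\eta)>0$, then $\langle y,\eta\rangle\le0$. On this ray, the conditional density of $r$ is proportional to $r^{p-1}\exp(r\langle y,\eta\rangle)$. Multiplying a density by a nonincreasing function and renormalizing cannot increase its mean. The conditional mean of $r$ is therefore at most
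$$\frac p{p+1}\rho(\eta)\le\frac d{d+1}\rho(\eta).$$
So the conditional barycenter on each ray lies in the compact convex set in (2.4), and so does their average $b_j$. Summing (2.4) over $j$ proves the lemma. ∎

**Lemma 2.4.** *Let $K=\operatorname{conv}S$ be a sum as in Lemma 2.3, and let $m\ge1$. There are $v_1,\dots,v_m\in S$ such that, for every $v_0\in K$,*
$$\operatorname{gap}(w(v_0,\dots,v_m))\le\Delta^2\Big(\frac d{d+1}\Big)^m .$$

*Proof.* Let $v_*$ be the shortest element of $K$, and put $q=(d/(d+1))^m$. Note that $\operatorname{cl}\operatorname{ext}K\subseteq S$. Apply Lemma 2.3 to $v_*$, then to the remainder $v'$, and so on, $m$ times in all. This gives $v_1,\dots,v_m\in S$ and
$$v_*=(1-q)u+qv',\qquad u\in\operatorname{conv}\{v_1,\dots,v_m\},\quad v'\in K.$$
Both $\langle u-v_*,v_*\rangle$ and $\langle v'-v_*,v_*\rangle$ are nonnegative, so both vanish. With $a:=\|u-v_*\|=q\|u-v'\|\le q\Delta$, we thus have $\|u\|^2=\|v_*\|^2+a^2$.

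Let $w=w(v_0,\dots,v_m)$, $b=\|w-v_*\|$, and $c=\langle w-v_*,v_*\rangle\ge0$. The inequality $\|w\|\le\|u\|$ reads $2c+b^2\le a^2$. Hence $b\le a\le\Delta$ and
$$c\le\tfrac12(a+b)(a-b)\le\Delta(a-b).$$
For every $v\in K$ we conclude that
$$\langle w-v,w\rangle=\langle w-v,w-v_*\rangle+c+\langle v_*-v,v_*\rangle\le\Delta b+c\le\Delta a\le q\Delta^2.\qquad∎$$

## 3. Gradient sampling algorithm on Riemannian manifolds

Algorithm 1 is the iteration of [15] with both termination tolerances set to zero. We drop the restrictions on $m$ and $\varepsilon_0$ and allow nonuniform sampling.

---

**Algorithm 1:** Gradient sampling with $m$ samples.

**Require:** retraction $R$; vector transport $\mathcal T$; probability densities $p(x,\varepsilon,\cdot)$ with respect to $\operatorname{vol}$; Borel set $D\subseteq\Omega_f$ of full measure.

**Input:** $x_0\in D$; $\delta_0,\varepsilon_0,\kappa>0$; $\beta,\gamma,\theta_\varepsilon,\theta_\delta\in(0,1)$; $m\ge1$.

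For $\ell=0,1,2,\dots$:

1. Draw $x_\ell^1,\dots,x_\ell^m$ independently with density $p(x_\ell,\varepsilon_\ell,\cdot)$. Abort if one of them is not in $D$.
2. Let $w_\ell$ be the shortest vector in the convex hull of $\operatorname{grad}f(x_\ell)$ and the vectors $\mathcal T_{x_\ell\leftarrow x_\ell^i}(\operatorname{grad}f(x_\ell^i))$, $i=1,\dots,m$.
3. (Null step.) If $\|w_\ell\|\le\delta_\ell$, set $\varepsilon_{\ell+1}=\theta_\varepsilon\varepsilon_\ell$, $\delta_{\ell+1}=\theta_\delta\delta_\ell$, $t_\ell=0$, and $x_{\ell+1}=x_\ell$. Go to the next iteration.
4. (Line search.) Set $\varepsilon_{\ell+1}=\varepsilon_\ell$, $\delta_{\ell+1}=\delta_\ell$, and $g_\ell=-w_\ell/\|w_\ell\|$. Let $t_\ell$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which $R_{x_\ell}(tg_\ell)$ is defined and
$$f(R_{x_\ell}(tg_\ell))<f(x_\ell)-\beta t\|w_\ell\|.$$
5. If $R_{x_\ell}(t_\ell g_\ell)\in D$, take this point as $x_{\ell+1}$. Otherwise choose $x_{\ell+1}\in D$ within distance $\kappa t_\ell$ of it such that $f(x_{\ell+1})<f(x_\ell)-\beta t_\ell\|w_\ell\|$.

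---

The line search is finite, because $f$ is differentiable at $x_\ell$ and $\langle\operatorname{grad}f(x_\ell),g_\ell\rangle\le-\|w_\ell\|$. Step 5 is feasible since $D$ is dense and $f$ is continuous. Any measurable rule, deterministic or random, may be used there. In every iteration,
$$\beta t_\ell\|w_\ell\|\le f(x_\ell)-f(x_{\ell+1}).\tag{3.1}$$

Our main interest is in a fixed sample size. The analysis also permits a sample size $m_\ell\ge1$ that is a prescribed function of $\delta_\ell$, and Corollary 4.5 uses this freedom.

## 4. Convergence result

We work under the following hypotheses.

**Assumption 4.1.**

(i) The function $f$ is locally Lipschitz, and $R$ and $\mathcal T$ are as in section 2.

(ii) The function $p$ is Borel, and $p(x,\varepsilon,\cdot)$ vanishes outside $B(x,\varepsilon)$. For every $\bar x\in M$ and $\varepsilon\in(0,\varepsilon_0]$ there are $c>0$ and an open neighborhood $U$ of $\bar x$ with $p(x,\varepsilon,y)\ge c$ for all $x,y\in U$.

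Uniform sampling from $B(x,\varepsilon)$ satisfies (ii) whenever balls have finite volume, in particular on complete manifolds. Indeed, one can take $U=B(\bar x,\varepsilon/2)$ and $c=1/\operatorname{vol}B(\bar x,2\varepsilon)$.

We write $x_\ell^0:=x_\ell$ and $\delta_\infty:=\lim_\ell\delta_\ell$. If $\delta_\infty=0$, there are infinitely many null steps, and $\varepsilon_\ell\to0$. If $\delta_\infty>0$, there are finitely many. In that case the sampling radius and the sample size are eventually constant, and we denote their final values by $\varepsilon$ and $m$.

The first lemma is a local form of the summability argument in [17].

**Lemma 4.2.** *Let $\bar x$ be a cluster point of the iterates. Suppose there are $\nu>0$ and a neighborhood $U$ of $\bar x$ such that $\|w_\ell\|\ge\nu$ for all large $\ell$ with $x_\ell\in U$. Then $x_\ell\to\bar x$ and $t_\ell\to0$.*

*Proof.* By monotonicity, $f(x_\ell)\downarrow f(\bar x)$. For large $\ell$ with $x_\ell\in U$, (3.1) gives
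$$t_\ell\le\frac{f(x_\ell)-f(x_{\ell+1})}{\beta\nu},\tag{4.1}$$
and the right-hand side tends to zero. After shrinking $U$, we obtain from (2.1) and step 5 that, for all large $\ell$ with $x_\ell\in U$,
$$\operatorname{dist}(x_\ell,x_{\ell+1})\le(2+\kappa)t_\ell\le C\,(f(x_\ell)-f(x_{\ell+1})),\qquad C=\frac{2+\kappa}{\beta\nu}.$$
Let $B(\bar x,\rho)\subseteq U$. There are arbitrarily large $k$ with
$$\operatorname{dist}(x_k,\bar x)+C(f(x_k)-f(\bar x))<\rho .$$
For such a $k$, induction and telescoping show that $x_\ell\in B(\bar x,\rho)$ for all $\ell\ge k$. Hence $x_\ell\to\bar x$, and (4.1) gives $t_\ell\to0$. ∎

The next lemma is the probabilistic ingredient. Its exceptional null set does not depend on the limit point, which matters because that point is random.

**Lemma 4.3.** *With probability one the following holds. Suppose that $\delta_\infty>0$ and $x_\ell\to\bar x$. Let $v_0$ be a cluster point of $(\operatorname{grad}f(x_\ell))$, and let $v_1,\dots,v_m\in E(\bar x)$. Then along some subsequence*
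$$\operatorname{grad}f(x_\ell^i)\to v_i,\qquad i=0,\dots,m.$$

*Proof.* Let $\mathcal F_\ell$ be the $\sigma$-algebra of the history before the sampling in iteration $\ell$. Fix a countable base of the topology of $TM$. For a finite tuple $W=(W_0,\dots,W_k)$ of basic sets, let $A_\ell(W)\in\mathcal F_{\ell+1}$ be the event that iteration $\ell$ has sample size $k$ and $\operatorname{grad}f(x_\ell^i)\in W_i$ for $i=0,\dots,k$. By Lévy's conditional Borel–Cantelli lemma [19, section 12.15], almost surely
$$\sum_\ell\mathbb P(A_\ell(W)\mid\mathcal F_\ell)=\infty\quad\Longrightarrow\quad A_\ell(W)\text{ occurs infinitely often}.\tag{4.2}$$
There are countably many tuples, so almost surely (4.2) holds for all of them. Consider a run for which this is the case and which satisfies the hypotheses of the lemma.

Let $W_i$ be any basic neighborhood of $v_i$, for $i=0,\dots,m$. Take $U$ and $c$ from Assumption 4.1(ii) for $\bar x$ and the final radius $\varepsilon$. For infinitely many $\ell$ after the last null step, we have $x_\ell\in U$ and $\operatorname{grad}f(x_\ell)\in W_0$. For these $\ell$,
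$$\mathbb P(A_\ell(W)\mid\mathcal F_\ell)\ge\prod_{i=1}^mc\,\operatorname{vol}\{y\in U\cap\Omega_f:\operatorname{grad}f(y)\in W_i\}.$$
The right-hand side does not depend on $\ell$, and it is positive because $v_i\in E(\bar x)$. Thus $A_\ell(W)$ occurs infinitely often. Shrinking the $W_i$ produces the subsequence. ∎

We can now prove the main result.

**Theorem 4.4.** *Let Assumption 4.1 hold. With probability one, Algorithm 1 does not abort, and one of the following alternatives holds for every cluster point $\bar x\in M$ of its iterates.*

*(I) We have $\delta_\ell\downarrow0$ and $\varepsilon_\ell\downarrow0$, and $\bar x$ is stationary.*

*(II) We have $\delta_\infty>0$, and the whole sequence converges to $\bar x$. Moreover, with $r:=\max\{\delta_\infty,\sigma(\bar x)\}$:*

- *(a) $m<\operatorname{car}(\bar x)$;*
- *(b) $(1-\beta)\,r^2\le\Delta(\bar x)^2/(m+1)$;*
- *(c) $(1-\beta)\,r^2\le\Delta(\bar x)^2\,(d/(d+1))^m$, if $f$ has block size $d$ at $\bar x$.*

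*In particular, for a fixed sample size $m\ge1$, almost surely every cluster point satisfies (b) and (c) with $\sigma(\bar x)$ in place of $r$, and every cluster point with $\operatorname{car}(\bar x)\le m$ is stationary.*

*Proof.* The samples have densities and $D$ has full measure, so aborting has probability zero. Fix a run that does not abort and satisfies the conclusion of Lemma 4.3. Let $\bar x$ be a cluster point.

Suppose first that $\delta_\infty=0$. If the hypothesis of Lemma 4.2 held, then $x_\ell\to\bar x$, and so $\|w_\ell\|\ge\nu>\delta_\ell$ for all large $\ell$. There would then be only finitely many null steps, a contradiction. Hence $x_\ell\to\bar x$ and $\|w_\ell\|\to0$ along some subsequence.

By Carathéodory's theorem, each $w_\ell$ is a convex combination of $n+1$ of the vectors in step 2, with repetitions allowed. Along the subsequence, the corresponding points tend to $\bar x$ because $\varepsilon_\ell\to0$, and the gradients at these points are bounded. Pass to a further subsequence along which the weights and the gradients converge. The limits of the gradients lie in $\partial f(\bar x)$, and by (2.2) the transported gradients have the same limits. Thus $0\in\partial f(\bar x)$, which proves (I).

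Now suppose that $\delta_\infty>0$. Then $\|w_\ell\|>\delta_\infty$ for all large $\ell$, and Lemma 4.2 gives $x_\ell\to\bar x$ and $t_\ell\to0$. The sequence $(\operatorname{grad}f(x_\ell))$ has a cluster point $v_0\in\partial f(\bar x)$. We use the notation of section 2 with $S=E(\bar x)$ and $K=\partial f(\bar x)$, as Proposition 2.1 permits. We claim that
$$\operatorname{gap}(w(v_0,v_1,\dots,v_m))\ge(1-\beta)r^2\quad\text{for all }v_1,\dots,v_m\in E(\bar x).\tag{4.3}$$

Fix $v_1,\dots,v_m$, put $w=w(v_0,\dots,v_m)$, and pass to the subsequence given by Lemma 4.3. By (2.2), the vectors in step 2 converge to $v_0,\dots,v_m$. Expressing them in a local orthonormal frame shows that $w_\ell\to w$. Hence $\|w\|\ge\delta_\infty$. Since $w\in\partial f(\bar x)$, we even have $\|w\|\ge r>0$, and $g_\ell\to-w/\|w\|$.

For large $\ell$ we have $0<t_\ell<1$, so the step $s_\ell=t_\ell/\gamma$ was rejected. As $s_\ell\to0$, the point $R_{x_\ell}(s_\ell g_\ell)$ is eventually defined. Therefore
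$$\frac{f(R_{x_\ell}(s_\ell g_\ell))-f(x_\ell)}{s_\ell}\ge-\beta\|w_\ell\|.$$
By (2.3), some $v\in\partial f(\bar x)$ satisfies $\langle v,w\rangle\le\beta\|w\|^2$. It follows that $\operatorname{gap}(w)\ge(1-\beta)\|w\|^2$, which proves (4.3).

If $m\ge\operatorname{car}(\bar x)$, we could choose $v_1,\dots,v_m\in E(\bar x)$ whose convex hull contains the shortest subgradient. The gap would then vanish, contrary to (4.3). This proves (a). Statement (b) follows from (4.3) and Lemma 2.2. If $f$ has block size $d$ at $\bar x$, the sum rule shows that $\partial f(\bar x)$ is a Minkowski sum as in Lemma 2.3. Then (c) follows from (4.3) and Lemma 2.4. ∎

To recover [15, Theorem 4.4], let $m\ge n+1$, so that (a) excludes alternative (II). Assume, as in that paper, that $M$ is complete and $\operatorname{dist}(R_x(\xi),x)\le\kappa\|\xi\|$. If $f(x_\ell)$ were bounded below and $\delta_\infty>0$, then (3.1) would give
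$$\sum_\ell\operatorname{dist}(x_\ell,x_{\ell+1})\le2\kappa\sum_\ell t_\ell<\infty .$$
The iterates would then have a limit satisfying neither alternative. Hence almost surely either $f(x_\ell)\downarrow-\infty$, or $\delta_\ell\downarrow0$, $\varepsilon_\ell\downarrow0$, and all cluster points are stationary. The same argument applies whenever $m\ge\sup_x\operatorname{car}(x)$.

Since (b) and (c) also bound $\delta_\infty$, exact stationarity can be ensured by tying the sample size to the current tolerance instead of the dimension.

**Corollary 4.5.** *Let Assumption 4.1 hold, and let all subgradients on the set $\{f\le f(x_0)\}$ have norm at most $L>0$. Put $N_\ell=4L^2/((1-\beta)\delta_\ell^2)$. Suppose that the sample size $m_\ell\ge1$ is a function of $\delta_\ell$ and that one of the following holds:*

*(i) $m_\ell\ge N_\ell$ for all $\ell$;*

*(ii) $f$ has block size $d$ everywhere, and $m_\ell>(d+1)\log N_\ell$ for all $\ell$.*

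*Then with probability one every cluster point is stationary.*

*Proof.* Every cluster point has $\Delta(\bar x)\le2L$. In alternative (II), let $N$ be the final value of $N_\ell$. Then (b) gives $m+1\le N$, which contradicts (i). Under (ii), statement (c) gives $1\le N(d/(d+1))^m\le Ne^{-m/(d+1)}$, again a contradiction. So alternative (I) holds. ∎

In case (ii), it is thus enough to add a fixed number of samples after each null step.

## 5. Examples

We first give three classes of functions for which few samples yield exact stationarity. We then show that the bounds of Theorem 4.4 reflect actual behavior of the algorithm.

*Few kinks.* For a regular function, the Carathéodory number is controlled by the number of hypersurfaces needed to cover the nonsmooth set, whatever the dimension of the subdifferential.

**Proposition 5.1.** *Let $f$ be locally Lipschitz and regular at $\bar x$. Let $\varphi_1,\dots,\varphi_k$ be $C^1$ functions near $\bar x$ with $\varphi_j(\bar x)=0$ and $d\varphi_j(\bar x)\ne0$. Suppose that, near $\bar x$, the function $f$ is $C^1$ on the set where no $\varphi_j$ vanishes. Then $\operatorname{car}(\bar x)\le k+1$.*

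*Proof.* Passing to a chart with the Euclidean metric changes $E(\bar x)$ by a linear isomorphism. So we may assume that $\bar x=0\in\mathbb R^n$. Put $K=\partial f(0)$ and $\nu_j=\nabla\varphi_j(0)$, and let $h$ be the support function of $K$.

We first show that $v\in E(0)$ whenever $v\in K$ has an outer normal $\xi$ with $\langle\xi,\nu_j\rangle\ne0$ for all $j$. The function
$$\zeta\mapsto h(\zeta)-\langle v,\zeta\rangle+\tfrac12\|\zeta-\xi\|^2$$
is nonnegative and vanishes exactly at $\xi$. By regularity and the Lipschitz property, $(f(t\zeta)-f(0))/t\to h(\zeta)$ locally uniformly as $t\downarrow0$. Replace $h$ in the display by this quotient, and let $\zeta_t$ be a minimizer over $\|\zeta-\xi\|\le1$. Then $\zeta_t\to\xi$. For small $t$ we have
$$\varphi_j(t\zeta_t)=t\langle\nu_j,\xi\rangle+o(t)\ne0,$$
so $f$ is $C^1$ near $t\zeta_t$. The optimality condition gives $\nabla f(t\zeta_t)=v+\xi-\zeta_t\to v$. Since $E$ is closed, $v\in E(0)$.

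Now let $v\in K$ be arbitrary. Put $V=\operatorname{span}\{\nu_1,\dots,\nu_k\}$ and $K'=K\cap(v+V)$, and let $P$ be the orthogonal projection onto $V^\perp$. Take $y\in V$ with $\langle y,\nu_j\rangle\ne0$ for all $j$. For $s>0$, let $z_s$ maximize
$$\langle y,z\rangle-s\|P(z-v)\|^2$$
over $z\in K$. Then $y-2sP(z_s-v)$ is an outer normal of $K$ at $z_s$, and it has the same inner products with the $\nu_j$ as $y$. Hence $z_s\in E(0)$.

As $s\to\infty$, every cluster point of $z_s$ lies in $E(0)\cap K'$ and maximizes $\langle y,\cdot\rangle$ on $K'$. The admissible $y$ are dense in $V$. Comparing support functions therefore gives $K'=\operatorname{conv}(E(0)\cap K')$. Since $v\in K'$ and $\dim K'\le k$, Carathéodory's theorem completes the proof. ∎

A submanifold of positive codimension is locally contained in one hypersurface. Thus $m=2$ suffices for a regular function that is $C^1$ off a closed embedded $C^1$ submanifold of positive codimension. An example is the geometric median objective $\sum_j\operatorname{dist}(x,a_j)$ on a Hadamard manifold, whose subdifferential at a data point has dimension $n$.

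*Sums of norms.* Let $f=f_0+\sum_{j=1}^J\|c_j(\cdot)\|_2$, with $f_0\in C^1$ and $C^1$ maps $c_j\colon M\to\mathbb R^{d_j}$, where $d_j\ge2$. Let $I=\{j:c_j(\bar x)=0\}$, and assume that $(dc_j(\bar x))_{j\in I}$ is surjective. Then $\operatorname{car}(\bar x)\le2$, however large $I$ is.

Indeed, with $b$ the gradient of the remaining terms, the subgradients are the vectors
$$b+\sum_{j\in I}dc_j(\bar x)^*s_j,\qquad\|s_j\|\le1.$$
If all $s_j$ are unit vectors, choose $\xi$ with $dc_j(\bar x)\xi=s_j$ for $j\in I$. For small $t>0$ the function $f$ is $C^1$ near $R_{\bar x}(t\xi)$, and its gradient there tends to the given subgradient, which is therefore essential. In general, choose $r_j\perp s_j$ with $\|r_j\|^2=1-\|s_j\|^2$. The subgradient is then the midpoint of the essential gradients belonging to $(s_j+r_j)_j$ and $(s_j-r_j)_j$. This applies at every point of $\mathbb R^n$ to a smooth loss plus a group lasso penalty with disjoint groups of size at least two.

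*Largest eigenvalues.* Let $f=\lambda_{\max}\circ A$, where $A$ is a $C^1$ map into the symmetric matrices. Let the $k$ columns of $Q$ be an orthonormal basis of the top eigenspace of $A(\bar x)$. By the chain rule,
$$\partial f(\bar x)=\{dA(\bar x)^*(QZQ^T):Z\succeq0,\ \operatorname{tr}Z=1\}.$$
Assume the nondegeneracy condition that $Z\mapsto dA(\bar x)^*(QZQ^T)$ is injective on symmetric matrices of trace zero. Then matrices $Z$ of rank one give extreme subgradients, and the spectral theorem yields $\operatorname{car}(\bar x)\le k$. Injectivity also forces $k(k+1)/2-1\le n$. Hence $\operatorname{car}(\bar x)\le\sqrt{2n+2}$.

*Lower bounds.* We finally consider the classical Euclidean algorithm, with $R_x(\xi)=x+\xi$, the identity as transport, and a fixed sample size $m$. All other parameters are arbitrary.

**Proposition 5.2.** *Let $K\subset\mathbb R^N$ be compact and convex with support function $h$. Let $c\in K$ have distance at least $a>0$ from every convex combination of $m+1$ extreme points of $K$. Put*
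$$s=\frac{\beta a}{2(1+\kappa)},\qquad\psi(z)=h(z)-\langle c,z\rangle,\qquad f(u,z)=s\sqrt{1+u^2}+\psi(z).$$
*Then $f$ is convex and Lipschitz on $\mathbb R\times\mathbb R^N$, and it is minimal at the origin. If $x_0=(u_0,z_0)\in D$ and $|u_0|\ge1+\psi(z_0)/s$, then almost surely the iterates converge to a point $\bar x$ with $\sigma(\bar x)\ge s/\sqrt2$.*

*Proof.* Since $c\in K$, we have $\psi\ge0$, and the stated properties of $f$ follow. Wherever $h$ is differentiable, its gradient is an extreme point of $K$. Thus $\|w_\ell\|\ge a$ in every run that does not abort.

Let $\rho_\ell=\|x_{\ell+1}-x_\ell\|\le(1+\kappa)t_\ell$. By (3.1), iteration $\ell$ decreases $f$ by at least $\beta at_\ell\ge2s\rho_\ell$. The first term of $f$ decreases by at most $s\rho_\ell$, so $\psi$ decreases by at least $s\rho_\ell$. Hence $\sum_\ell\rho_\ell\le\psi(z_0)/s$. The iterates therefore converge to a point $(\bar u,\bar z)$ with $|\bar u|\ge1$. The first component of every subgradient there has absolute value $s|\bar u|/\sqrt{1+\bar u^2}\ge s/\sqrt2$. ∎

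Note that $\Delta(\bar x)\le\operatorname{diam}K$. Three choices of $K$ correspond to the three parts of Theorem 4.4.

For (a), let $\operatorname{ext}K$ be closed, and let $k$ be the least number of extreme points needed to represent every point of $K$. Consider the functions $f_0(u,z)+h(z)$ with $f_0\in C^1$. Their subdifferentials are translates of faces of $K$, so $m\ge k$ guarantees stationary cluster points almost surely. If $m\le k-2$, the convex combinations of $m+1$ extreme points form a proper compact subset of $K$, and Proposition 5.2 gives a nonstationary limit. The smallest sufficient sample size for this class is thus $k-1$ or $k$.

For (b), let $N=2(m+1)$, let $K$ be the standard simplex, and let $c$ be its center. A convex combination $v$ of $m+1$ vertices satisfies
$$\|v-c\|^2=\|v\|^2-\frac1N\ge\frac1{2(m+1)}.$$
Since $\operatorname{diam}K=\sqrt2$, the limit is nonstationary with
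$$\sigma(\bar x)\ge\frac{\beta}{6(1+\kappa)}\,\frac{\Delta(\bar x)}{\sqrt{m+1}}.$$
So (b) is optimal up to a factor that depends only on $\beta$ and $\kappa$.

For (c), let $N=2^{m+2}$ and $K=[-1,1]^N$. Then $h=\|\cdot\|_1$, and $f$ has block size one. Take $c_j=-1+(2j-1)/N$ for $j=1,\dots,N$. The coordinates of a convex combination of $m+1$ sign vectors take at most $2^{m+1}=N/2$ values. The open intervals of radius $1/N$ around the $c_j$ are disjoint, so at least $N/2$ of them contain none of these values. We may therefore take $a^2=1/(2N)$. Since $\operatorname{diam}K=2\sqrt N$, the limit is nonstationary with
$$\sigma(\bar x)\ge\frac{\beta}{32(1+\kappa)}\,2^{-m}\Delta(\bar x).$$

In summary, fix $\beta$ and $\kappa$, and consider the smallest sample size that almost surely guarantees $\sigma(\bar x)\le\eta\,\Delta(\bar x)$ at all cluster points in all dimensions. As $\eta\downarrow0$, it is of order $\eta^{-2}$ for locally Lipschitz functions, and of order $\log(1/\eta)$ for functions of block size one.
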